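# The Inductive Inference of Interleavings from Random Executions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact identification of an interleaving of $k$ unknown words of length at most $n$ from randomly scheduled executions. The words share one alphabet, actions repeat freely, and an execution does not say which word produced which action. To our knowledge, no subexponential sample bound was known, even for two binary words. We prove that $\exp(k(\log N)^{O(1)})$ executions suffice for all words and every memoryless scheduler, provided that idle time slots are visible. Here $N$ is $n$ divided by the smallest polling probability. Neither the scheduler nor the synchronization set need be known. For uniformly random interleavings, which have no idle slots, the same bound holds with $kL$ in place of $k$, where $L$ bounds the length of the last two blocks of equal actions in each word. In both models $n^{\Omega(\sqrt k)}$ examples are necessary when $k\le n^{1/20}$. The upper bounds come from a reduction to the low-order statistics of a single word, which are supplied by the recent trace reconstruction theorem of Burudgunte, Valiant and Wang.

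**Key words:** inductive inference, exact identification, interleaving, shuffle, synchronization, sample complexity, trace reconstruction.

## 1 Introduction

An observer of a concurrent system sees a single stream of actions and would like to know the sequential processes behind it. Ross [13] posed this as a problem of inductive inference for finite interleaving expressions. He suggested, as an application, recovering a set of clients from the traffic on a network line. His algorithm records which actions always precede which others, and it succeeds when actions can be told apart.

We consider the case in which they cannot be told apart, as when several clients use the same two messages. We also take the examples from the system itself, so there is no teacher to select informative ones. The set of all traces still determines the expression, up to the law $aa=a\parallel a$ [3]. However, a particular trace may have exponentially small probability, so this gives only an exponential sample bound.

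Our main result is that quasipolynomially many executions identify any fixed number of arbitrary terms. Suppose that in each time slot one of $k$ terms of length at most $n$ is polled uniformly at random, and that a finished term leaves its slot idle. Over a binary alphabet, and for $18\le k\le n^{1/20}$ with $n$ large, the number $S(k,n)$ of executions needed for exact identification satisfies

$$c\sqrt k\,\log n\ \le\ \log S(k,n)\ \le\ k(\log n)^C$$

with absolute constants $c,C>0$. The upper bound holds for every $k$ if $\log n$ is replaced by $\log kn$, and it extends to unknown biased schedulers and unknown synchronization sets. We also prove a version without idle slots, whose cost depends on how the terms end. These are bounds on the number of examples. The learner's running time is exponential.

Section 2 gives the models and the tools. Section 3 proves the main theorem, and section 4 treats traces without idle slots. Lower bounds are in section 5. Section 6 discusses earlier work and open problems.

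## 2 Language definition and properties

### 2.1 Definition

Let $\Sigma$ be a finite set of actions. A *term* is a word $u$ over $\Sigma$, and $u[x]$ is its $x$th action. An *expression* is $E=u_1\parallel\cdots\parallel u_k$. A *merge* of $E$ is a sequence in which each index $i$ occurs $|u_i|$ times. Replacing the occurrences of $i$ by the successive actions of $u_i$ gives a *trace*. Synchronization is added in section 3.3.

**Definition 1** *Random runs.* A *system* is an expression together with a probability vector $(p_1,\dots,p_k)$, its *scheduler*. In each slot, independently, term $i$ is polled with probability $p_i$. The slot records the next action of that term, or the idle symbol $\bot$ if the term has finished. The resulting word is a *run*, and its distribution is $P_E$. The class $\mathcal C(k,n,p)$ consists of the systems with at most $k$ terms, each of length at most $n$, and with all $p_i\ge p$. □

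For example, polling the terms of $ab\parallel ac$ in the order $2,2,2,1,1$ gives $ac\bot ab\bot\bot\cdots$. A run is presented to the learner up to its last action.

**Definition 2** *Random traces.* $R_E$ is the distribution of the trace given by a uniformly random merge of $E$. □

We write $\mathrm{TV}$ for total variation distance. Throughout, $N\ge\max(n,3)$ is a size parameter and $C$ is an absolute constant that may change from line to line. We may assume that $N$ exceeds any absolute constant, since enlarging $N$ to such a value only changes $C$.

A quantity is *noticeable* if its modulus is at least $\exp(-(\log N)^C)$. A product of $(\log N)^{O(1)}$ noticeable quantities is noticeable. A quantity is *negligible* if it is $O(e^{-N/C})$.

### 2.2 Properties of a single term

Put $\varepsilon=N^{-3}$ and $H=N^2$.

**Definition 3** A *weight* is a bounded measurable function $g:\Sigma\times[0,\infty)\to\mathbb C$, with supremum norm $\|g\|$. It is *admissible* if $\|g\|\le\varepsilon$ and $g(c,t)=0$ for $t>H$. Its *dilations* are $g^s(c,t)=g(c,st)$.

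Let $u$ have length $m\le N$. Let $T_1<\dots<T_m$ be the first points of a Poisson process of rate $\lambda$, and let $T=T_m$ be the finishing time ($T=0$ if $m=0$). Define

$$W=\prod_{x=1}^m\bigl(1+g(u[x],T_x)\bigr),\qquad G_{u,\lambda}(g)=\mathbb E\,W,\qquad \rho_{u,\lambda}(g)=\frac{\mathbb E[\lambda T\,W]}{\mathbb E\,W}.\qquad\square$$

If $\|g\|\le2\varepsilon$, any product of at most $N$ factors $1+g(c,t)$ is within $3N^{-2}$ of $1$. In particular $|W-1|\le1/3$, $|G|\ge2/3$ and $|\rho|\le2N$. Also $\rho_{u,\lambda}(0)=m$.

We use the following result. It is the low-order form of the main theorem of [6], established in the proof of their Theorem 43 and described in their section 1.

**Theorem 4** (Burudgunte, Valiant and Wang) *Let $x\ne y$ be in $\{0,1\}^N$. There are $q\in(0,1/2]$, $r\le(\log N)^C$ and positions $s_1<\dots<s_r$ with the following property. Obtain $\tilde x,\tilde y$ by keeping each bit of $x,y$ independently with probability $q$, deleting the others, and appending zeros. Then $\mathbb E\prod_l\tilde x_{s_l}-\mathbb E\prod_l\tilde y_{s_l}$ is noticeable.* □

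The next lemma converts deletions into random timing.

**Lemma 5** *If $u\ne v$ have length at most $n$, then $G_{u,1}(g)-G_{v,1}(g)$ is noticeable for some weight $g$ with $\|g\|\le\varepsilon$ that vanishes for $t>nN$.*

**Proof:** Choose an action $a$ whose positions in $u$ and $v$ differ, and let $x,y\in\{0,1\}^N$ indicate these positions. Take $q,r,s_l$ from theorem 4, put $s_0=0$, and define

$$Z(z)=\sum_{0=j_0<j_1<\dots<j_r\le N}\Bigl(\prod_{l=1}^r x_{j_l}-\prod_{l=1}^r y_{j_l}\Bigr)\prod_{l=1}^r z_l^{\,j_l-j_{l-1}-1}.$$

Substitute $z_l=1-q+qw_l$. The coefficient of $\prod w_l^{s_l-s_{l-1}-1}$ in $q^rZ$ is then the difference in theorem 4. By Cauchy's estimate, $Z$ is noticeable at a point with all $|w_l|=1$. This point satisfies $|z_l-\frac12|\le\frac12$ for all $l$.

It follows that $Y(w)=Z(\frac{1+w_1}2,\dots,\frac{1+w_r}2)$, which has at most $N^r$ coefficients, has a noticeable one. Each coefficient of $Y$ is a signed sum of at most $N^r$ coefficients of $Y(w)\prod(1+w_l)$. So this last polynomial has a noticeable coefficient too. Hence $Z(z)\prod z_l$ is noticeable at a point with all $|z_l-\frac12|=\frac12$. No $z_l$ vanishes there, so $z_l=1/(1+\mathrm i\theta_l)$ with $\theta_l$ real.

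For $\tau\in[0,\infty)^r$, let $X_l$ be independent Poisson variables of means $\tau_l$. Let $M_x(\tau)$ be the probability that $x$ has ones at all $r$ positions $\sum_{j\le l}(1+X_j)$. This is the intensity of the increasing $r$-tuples of times at which $u$ performs $a$, written in the gap coordinates $\tau_l=t_l-t_{l-1}$. With $M=M_x-M_y$ we have

$$\int M(\tau)e^{-\mathrm i\theta\cdot\tau}\,d\tau=Z(z)\prod z_l,$$

so $\int|M|$ is noticeable. The region $\sum\tau_l>nN/2$ contributes at most $2^{n+1}\Pr(T_n>nN/2)\le2\cdot4^ne^{-nN/4}$, which is negligible. Thus $\delta=|M(\tau)|$ is noticeable at some $\tau$ with $\sum\tau_l\le nN/2$.

By coupling Poisson variables, $M$ is $2$-Lipschitz in the $\ell_1$ norm. Let $t_l=\tau_1+\dots+\tau_l$, $\eta=\delta/(8r)$ and $I_l=[t_l+(l-1)\eta,\ t_l+l\eta)$. These intervals are disjoint and increasing. For times in $I_1\times\dots\times I_r$, the intensity difference has constant sign and modulus at least $\delta/2$.

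Put $g(a,t)=w_l$ for $t\in I_l$, and $g=0$ elsewhere. The coefficient of $w_1\cdots w_r$ in $G_{u,1}(g)-G_{v,1}(g)$ is the integral of the intensity difference over this box. So some choice with all $|w_l|=\varepsilon$ gives a difference of modulus at least $(\varepsilon\eta)^r\delta/2$. □

### 2.3 Analytic properties

We will need one weight that works for many pairs of terms.

**Lemma 6** *Let $F_1,\dots,F_K$, with $K\le N^2$, be functions on the weights that vanish after $H$ and have $\|g\|\le2\varepsilon$. Suppose they are bounded by $4N$ and holomorphic on finite-dimensional subspaces. If each $F_e$ is noticeable at some admissible $g_e$, then all of them are noticeable at one admissible $g$.*

**Proof:** For $w\in\mathbb C^K$ with $\|w\|_1\le1$, put $f_e(w)=F_e(2\sum_l w_lg_l)/(4N)$. The homogeneous part of $f_e$ of degree $j$ is bounded by $\|w\|_1^j$.

Let $\delta=\min_e|F_e(g_e)|/(4N)$ and $r=\lceil\log_2(2/\delta)\rceil$. At half the $e$th unit vector, $|f_e|\ge\delta$, and the degrees above $r$ contribute at most $\delta/2$. So some part of degree at most $r$ has modulus at least $\delta/4$ at the $e$th unit vector.

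Let $\Lambda=16K^2$ and $\Omega=\{\|w\|_1\le\Lambda^{-2}\}$. Let $P_e$ be the Taylor polynomial of $f_e$ of degree $4r$. Cauchy's estimate gives $\sup_\Omega|P_e|\ge\Lambda^{-2r}\delta/4\ge\Lambda^{-3r}$.

The Brudnyi–Ganzburg inequality [5] states that, for a polynomial $P$ of degree at most $D$, a convex body $\Omega\subset\mathbb R^d$ and a measurable $S\subseteq\Omega$,

$$\sup_\Omega|P|\le\Bigl(\frac{4d\operatorname{vol}\Omega}{\operatorname{vol}S}\Bigr)^D\sup_S|P|.$$

It extends to complex coefficients by rotating and taking real parts. With $d=2K$, it shows that $|P_e|\le\frac12\Lambda^{-7r}$ on less than a fraction $1/(2K)$ of $\Omega$. Some $w\in\Omega$ avoids all $K$ of these sets. Since $|f_e-P_e|\le2\Lambda^{-8r-2}$ on $\Omega$, we get $|f_e(w)|\ge\frac14\Lambda^{-7r}$ for every $e$. This is noticeable, and $g=2\sum w_lg_l$ is admissible. □

**Lemma 7** *Let $P,Q$ be monic polynomials of degree $D$, and let the roots of $P$ have modulus at most $2N$. Let $\alpha,\beta\neq0$ and $0<\sigma\le1$. Suppose every coefficient of $\alpha P-\beta Q$ has modulus less than $|\alpha|(\sigma/(16DN))^D$. Then the roots of $P$ and $Q$ can be partitioned into clusters of diameter at most $\sigma$, each containing equally many roots of $P$ and of $Q$, counted with multiplicity.*

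**Proof:** Take the union of the open discs of radius $\sigma/(2D)$ about the roots of $P$. Its components have diameter at most $\sigma$. On its boundary $|\zeta|\le4N$, so

$$|\alpha P-\beta Q|<|\alpha|\Bigl(\frac{\sigma}{16DN}\Bigr)^D(8N)^D=|\alpha|\Bigl(\frac\sigma{2D}\Bigr)^D\le|\alpha P|.$$

Rouché's theorem gives equal counts in every component. This accounts for all $D$ roots of $Q$. □

## 3 Exact identification from random runs

### 3.1 The problem

The learner knows $k,n,p$ and receives independent runs of an unknown system in $\mathcal C(k,n,p)$. It must return the multiset of nonempty terms. In this section $N\ge n/p$. No system has more than $1/p$ terms, so we may assume $k\le N$.

Numbering the occurrences of each action, as in [13], does not solve this problem. In traces of $ab\parallel ac$, the second $a$ can fall on either side of $b$ and on either side of $c$. The precedence graph joins it to neither, and the target cannot be extracted.

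Our approach uses independence. If the terms are driven by independent clocks, the expected weight of a run is the product of their values $G_{u_i,p_i}(g)$. A product of numbers does not reveal its factors. We therefore introduce a variable $z$ in which each factor is exactly linear, using the fact that a term finishes only once. The roots in $z$ then give the individual numbers $\rho_{u_i,p_i}(g)$. Finally, we show that $\rho$ is, up to a constant, the logarithmic derivative of $G$ under dilation. So terms that are separated by $G$ are also separated by $\rho$.

### 3.2 Separating two systems

For an admissible $g$, define

$$\Phi_E(z)=\prod_i\mathbb E\Bigl[W_i\bigl(1+z\,p_iT^{(i)}\mathbf 1\{T^{(i)}\le H\}\bigr)\Bigr],$$

where $W_i$ and $T^{(i)}$ are as in definition 3 for the term $u_i$ at rate $p_i$. A run does not show when each term finishes. Nevertheless $\Phi_E$ is a bounded linear statistic of the run distribution.

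**Lemma 8** *For systems $E,F\in\mathcal C(k,n,p)$, the coefficient of $z^j$ in $\Phi_E-\Phi_F$ has modulus at most $41H^{2j}\,\mathrm{TV}(P_E,P_F)$.*

**Proof:** For a term $u$ of length $m$, define matrices indexed by $0,\dots,m$. For $c\in\Sigma$, the matrix $A_c$ has a one at $(x-1,x)$ whenever $u[x]=c$. The matrix $A_\bot$ has a single one, at $(m,m)$. All other entries are zero. For $c\in\Sigma$ we have $A_\bot A_c=0$, while $A_cA_\bot$ retains only the entry $(m-1,m)$ of $A_c$.

On the tensor product of the spaces of the terms, let $A_c^{(i)}$ act on factor $i$, and put $\mathbf A_c=\sum_ip_iA_c^{(i)}$. The probability that a run begins with $w=c_1\cdots c_j$ is

$$P_E(w)=e_0^{\top}\mathbf A_{c_1}\cdots\mathbf A_{c_j}\mathbf 1,$$

where $e_0$ is the initial state and $\mathbf 1$ is the all-ones vector. Matrices on different factors commute, so

$$\mathbf A_c\mathbf A_\bot-\mathbf A_\bot\mathbf A_c=\sum_ip_i^2A_c^{(i)}A_\bot^{(i)}.\tag{1}$$

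Treat the symbols of $\Sigma\cup\{\bot\}$ as noncommuting variables, and define

$$b(t)=\bot+\sum_{c\in\Sigma}(1+g(c,t))\bigl(c+zt\,(c\bot-\bot c)\bigr),$$

$$\chi=\sum_w\chi(w)\,w=\sum_{l\ge0}\int_{0<t_1<\dots<t_l<H}b(t_1)\cdots b(t_l)\,dt.$$

The series $\chi$ does not depend on the system. The norm $\|\chi\|_*=\sum_j\max_{|w|=j}|\chi(w)|$ is submultiplicative. For $|z|\le H^{-2}$ and $t\le H$ we have $\|b(t)\|_*\le(1+1/H)^2$, and hence $\|\chi\|_*\le e^{H+3}$.

Now substitute $\mathbf A_c$ for each symbol $c$. By (1), $b(t)$ becomes $\sum_ip_iB_i(t)$, where

$$B_i(t)=A^{(i)}_\bot+\sum_{c\in\Sigma}(1+g(c,t))\bigl(A^{(i)}_c+zp_it\,A^{(i)}_cA^{(i)}_\bot\bigr)$$

acts on factor $i$ alone. The series $\chi$ becomes the solution at time $H$ of $U'=U\sum_ip_iB_i$ with $U(0)=I$. This solution is the tensor product of the solutions of $U_i'=U_i\,p_iB_i$.

The matrix $e^{-p_iH}U_i(H)$ is the expected ordered product of the $B_i(t)$ over the points $t\le H$ of a Poisson process of rate $p_i$. Each point advances the term with the factor $1+g$. The last action receives the additional factor $1+zp_it$, and later points contribute $1$. Since $\sum p_i=1$ and $g$ vanishes after $H$,

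$$\Phi_E(z)=e^{-H}\sum_w\chi(w)P_E(w).$$

For each length $j$, we have $\sum_{|w|=j}|P_E(w)-P_F(w)|\le2\,\mathrm{TV}(P_E,P_F)$. Therefore $|\Phi_E-\Phi_F|\le2e^3\,\mathrm{TV}(P_E,P_F)$ for $|z|\le H^{-2}$. Cauchy's estimate finishes the proof. □

**Lemma 9** *Let $u\ne v$ have length at most $n$, and let $\lambda,\lambda'\in[p,1]$. Then $\rho_{u,\lambda}(g)-\rho_{v,\lambda'}(g)$ is noticeable for some admissible $g$.*

**Proof:** If the lengths differ, take $g=0$. Suppose both lengths are $m\ge1$. By symmetry, let $\lambda'=(1+\theta)\lambda$ with $\theta\ge0$.

We first separate the values of $G$. Dilating the weight of lemma 5 by $\lambda$ gives a weight $g$ for which $\delta_0=|G_{u,\lambda}(g)-G_{v,\lambda}(g)|$ is noticeable. It is admissible because $nN/\lambda\le H$. Exponential distributions of rates $\lambda$ and $\lambda'$ are within total variation distance $\theta$, so $|G_{v,\lambda}(g)-G_{v,\lambda'}(g)|\le N\theta$. If $\theta\le\delta_0/(2N)$, we keep this $g$.

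Otherwise, take $g=\varepsilon$ for all actions at times $t\le1/\lambda$, and $g=0$ later. The two values of $G$ are then $\mathbb E(1+\varepsilon)^{\min(m,X)}$, with $X$ Poisson of mean $1$ and $1+\theta$ respectively. A monotone coupling shows that they differ by at least $\varepsilon e^{-1}(1-e^{-\theta})$. In either case,

$$\delta=|G_{u,\lambda}(g)-G_{v,\lambda'}(g)|$$

is noticeable.

We now pass from $G$ to $\rho$. The points $sT_x$ are the first points of a Poisson process of rate $\lambda/s$. Comparing densities gives

$$G_{u,\lambda}(g^s)=\mathbb E\bigl[W\,s^{-m}e^{(1-1/s)\lambda T}\bigr],$$

where $W$ is formed with $g$. Differentiate at $s=1$, and apply the result to each dilation of $g$. This yields

$$s\frac{d}{ds}\log G_{u,\lambda}(g^s)=\rho_{u,\lambda}(g^s)-m.\tag{2}$$

The same identity holds for $(v,\lambda')$. We use principal logarithms, which is possible because $|G-1|\le1/3$.

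At $s=1$ the two logarithms differ by at least $3\delta/4$. At $s=S=4H/\delta$, the weight $g^s$ vanishes after time $\delta/4$. Each value of $G$ is then within $\delta/12$ of $1$, and the logarithms differ by at most $\delta/4$. Integrating (2) gives an $s\in[1,S]$ with

$$|\rho_{u,\lambda}(g^s)-\rho_{v,\lambda'}(g^s)|\ge\frac{\delta}{2\log S}.$$

The weight $g^s$ is admissible. □

**Theorem 10** Separation. *If $E,F\in\mathcal C(k,n,p)$ have different multisets of nonempty terms, then, whatever their two schedulers are,*

$$\mathrm{TV}(P_E,P_F)\ge\exp\bigl(-k(\log N)^C\bigr).$$

**Proof:** Pad the products $\Phi_E$ and $\Phi_F$ to exactly $k$ factors. The added factors are $1$, and we regard them as belonging to empty terms of rate $1$.

By symmetry, some nonempty word $u$ occurs more often in $E$ than in $F$. Let $I$ index the copies of $u$ in $E$, and let $J$ index the terms of $F$ other than $u$. Then $|I|+|J|>k$.

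Write $\rho_i$ and $\rho'_j$ for the functions $\rho$ of the terms of $E$ and $F$. Lemmas 9 and 6 give an admissible $g$ and a noticeable $\sigma\le1$ such that

$$|\rho_i(g)-\rho'_j(g)|\ge2\sigma\qquad(i\in I,\ j\in J).$$

Define $r_i$ and $r'_j$ by inserting $\mathbf 1\{T\le H\}$ in the numerators of $\rho_i(g)$ and $\rho'_j(g)$. These numbers have modulus at most $2N$. Since $pH\ge nN$, the insertion changes each value by at most $2\,\mathbb E[Y\mathbf 1\{Y>nN\}]$, where $Y$ is a sum of at most $n$ unit exponentials. This is negligible, so $|r_i-r'_j|>\sigma$ on $I\times J$.

We have

$$\zeta^k\Phi_E(-1/\zeta)=\alpha\prod_i(\zeta-r_i),\qquad \zeta^k\Phi_F(-1/\zeta)=\beta\prod_j(\zeta-r'_j),$$

with $|\alpha|,|\beta|\ge(2/3)^k$. If lemma 7 applied, some bijection between the roots would move each by at most $\sigma$. It would map $I$ into the complement of $J$, which is too small. So the hypothesis of lemma 7 fails, and lemma 8 gives

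$$41H^{2k}\,\mathrm{TV}(P_E,P_F)\ge\Bigl(\frac23\cdot\frac{\sigma}{16kN}\Bigr)^k.\qquad\square$$

### 3.3 The learner and synchronization

We use the minimum distance estimator [8, chapter 6]. Given a finite family $\mathcal H$ of distributions and $O(\gamma^{-2}\log(2|\mathcal H|/\delta))$ samples from $P$, it returns, with probability at least $1-\delta$, a member within distance $3\min_{Q\in\mathcal H}\mathrm{TV}(P,Q)+\gamma$ of $P$.

**Theorem 11** Exact identification. *The nonempty terms of any system in $\mathcal C(k,n,p)$, with their multiplicities, can be identified with probability $1-\delta$ from*

$$\exp\bigl(k(\log N)^C\bigr)\log(2|\Sigma|/\delta)$$

*independent runs, where $N=\max(3,n/p)$.*

**Proof:** Let $\Delta$ be the bound of theorem 10, and put $\eta=\Delta/(10kN)$. The expected number of slots up to the last action is at most $kN$. By coupling the polls, changing the scheduler by $\eta$ in $\ell_1$ norm changes $P_E$ by at most $\Delta/10$.

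For each number of terms, take an $\eta$-net of the permitted schedulers, of size at most $(3/\eta)^k$. Let $\mathcal H$ consist of the systems in $\mathcal C(k,n,p)$ with these schedulers. Then $|\mathcal H|\le k(|\Sigma|+1)^{kn}(3/\eta)^k$. With $\gamma=\Delta/2$, the estimator returns a system at distance less than $\Delta$ from the target. By theorem 10 it has the same nonempty terms. □

We now allow the synchronized expressions of [13, theorem 15]. Their terms have the form

$$u_i=s_{i,1}\,\alpha_1\,s_{i,2}\,\alpha_2\cdots\alpha_{q-1}\,s_{i,q},$$

where the $\alpha_j$ form the synchronization set $A$ and the words $s_{i,j}$ avoid $A$. Suppose a polled term has reached $\alpha_j$. If all terms have reached it, the slot records $\alpha_j$ once and all of them advance. Otherwise the slot is idle. The $j$th *phase* is $s_{1,j}\parallel\cdots\parallel s_{k,j}$. The phases and the $\alpha_j$ determine the trace set.

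> 1. Let $\hat A$ contain the observed actions that never directly follow $\bot$ and that, once idle slots are erased, occupy the same positions in every run.
> 2. Cut each run at the actions of $\hat A$.
> 3. Apply theorem 11 to the first segments, then to the second segments, and so on.
> 4. Return the resulting phases, separated by the actions at the cuts.

Figure 1: Inference with synchronization

**Corollary 12** *With the number of runs in theorem 11, for a suitable $C$, the procedure in figure 1 returns with probability $1-\delta$ an expression with the same traces as the synchronized target. If the target has at least two terms, it recovers $A$ and the nonempty terms of every phase.*

**Proof:** A synchronizing action occurs in the first slot in which all terms are waiting for it. So it never follows $\bot$, and its positions in the trace are fixed. Hence $A\subseteq\hat A$. If there is just one term, all its actions enter $\hat A$ and the procedure returns its only trace.

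Suppose there are at least two terms, and let $c\notin A$ occur in some phase. Stop a run when, for the first time, just one $c$ of that phase remains and it is the next action of its term $i$. Fix another term $j$. With probability at least $p$ the next poll is $i$. With probability at least $p^2$ the next two polls are $j,i$. In the second case, either $\bot c$ appears, or this $c$ comes one position later in the trace than in the first case.

Thus each run after the first excludes $c$ with probability at least $p^2$. So $\hat A=A$ after $O(p^{-2}\log(2kn/\delta))$ runs, except with probability $\delta/2$.

The segments between the true synchronizing actions are distributed as runs of the phases. Apply theorem 11 to each of the at most $n+1$ phases with error probability $\delta/(2n+2)$. □

## 4 Exact identification from random traces

Without idle slots, identity (1) is unavailable. We replace it by information from the end of the trace.

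A *block* of a term is a maximal factor consisting of one repeated action. A term with at most one block is *unary*. The *tail* of a term consists of its last two blocks, or of the whole term if it is unary.

For a word $w$ of length $m\le N$, let $U_1<\dots<U_m$ be $m$ independent uniform points of $[0,1]$, sorted. Put

$$K_w(g)=\mathbb E\prod_x\bigl(1+g(w[x],U_x)\bigr).$$

Only the values of $g$ on $[0,1]$ matter here. For $\|g\|\le2\varepsilon$ we have $K_w=1+O(N^{-2})$.

**Lemma 13** *Let $u=u'w$ and $v=v'w$ be distinct words of the same length $m\le N$, with $d=|w|\ge1$. Put $\vartheta_u=K_{u'}/K_u$ and $\vartheta_v=K_{v'}/K_v$. Then $\vartheta_u(g)-\vartheta_v(g)$ is noticeable for some admissible $g$.*

**Proof:** The Poisson points $(T_1,\dots,T_m)$ are distributed as $T_{m+1}(U_1,\dots,U_m)$, with $T_{m+1}$ independent of the $U_x$. So some dilation $g$ of the weight in lemma 5 has $|K_u(g)-K_v(g)|\ge2\delta$, with $\delta$ noticeable. Set $g$ to zero on $[0,s_0]$, where $s_0=\delta/(2N)$. Since $\Pr(U_1\le s_0)\le\delta/2$, the difference remains at least $\delta$.

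For $0<s\le1$, put

$$D(s)=|K_u(g^s)-K_v(g^s)|,\qquad \beta=\sup_{0<s\le1}|\vartheta_u(g^s)-\vartheta_v(g^s)|.$$

Condition on the last $d$ points, of which the first is $V=U_{m-d+1}$. The earlier points are sorted uniform points of $[0,V]$. Hence

$$K_u(g^s)=\mathbb E\bigl[Y\,\vartheta_u(g^{sV})\,K_u(g^{sV})\bigr],$$

where $Y$ is the product of the last $d$ factors. The same formula holds for $v$, with the same $Y$. Subtracting gives

$$D(s)\le\Bigl(1+\frac1{2N}\Bigr)\mathbb E\,D(sV)+2\beta.$$

Now $\mathbb EV\le N/(N+1)$, and $D(s)=0$ for $s\le s_0$. So $\mu=\sup_sD(s)/s$ is finite and satisfies

$$\mu\le\Bigl(1-\frac1{2N+2}\Bigr)\mu+\frac{2\beta}{s_0}.$$

Therefore $\delta\le\mu\le4(N+1)\beta/s_0$, and $\beta$ is noticeable. □

**Theorem 14** *Let $E$ and $F$ have at most $k$ terms, total length at most $N$, and tails of length at most $L$. If their multisets of nonunary terms differ, then*

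$$\mathrm{TV}(R_E,R_F)\ge\exp\bigl(-kL(\log N)^C\bigr).$$

*Consequently $\exp(kL(\log N)^C)\log(2|\Sigma|/\delta)$ random traces identify such an expression with probability $1-\delta$, up to the law $a^m=a\parallel\cdots\parallel a$.*

**Proof:** We may assume that $k,L\le N$ and that the total lengths agree. Put $D=kL$. Call a nonunary word *unbalanced* if its multiplicities in $E$ and $F$ differ. Choose an unbalanced $u$ with the longest tail. Write this tail as $b^ja^i$, and put $d=i+j$.

For a term $v$, let $v'$ be $v$ without its tail, and put $\vartheta_v=K_{v'}/K_v$. By lemmas 13 and 6, fix an admissible $g$ such that $\vartheta_u-\vartheta_v$ is noticeable for every term $v\ne u$ of $E$ or $F$ with the same length and tail as $u$.

*A product formula.* For a word $w$, define

$$Q_w(x,y)=\sum_{w=w_0b^{j'}a^{i'}}\frac{|w|!}{|w_0|!\,i'!\,j'!}\,K_{w_0}(g)\,x^{i'}y^{j'}.$$

This equals $|w|!\int_{0<t_1<\dots<t_{|w|}<3}\prod_lf(w[l],t_l)\,dt$, where $f(c,t)$ is $1+g(c,t)$ on $[0,1]$, is $y\mathbf 1\{c=b\}$ on $(1,2]$, and is $x\mathbf 1\{c=a\}$ on $(2,3]$. Splitting a product of such integrals according to the order of all its variables gives

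$$\prod_{v\in E}Q_v=\mathbb E_{w\sim R_E}\,Q_w.$$

The products for $E$ and $F$ have degree at most $D$. Every coefficient of their difference therefore has modulus at most

$$4N^D\,\mathrm{TV}(R_E,R_F).\tag{3}$$

*Reduction to binomials.* Give $x^{i'}y^{j'}$ the grade $ij'-ji'$. The *top part* of a polynomial is its part of highest grade. Top parts multiply. Distinct monomials of one grade have distinct degrees, so setting $x=y=z$ in a top part merges no coefficients.

If $v$ does not end in $a$, then $Q_v$ involves only $y$, and its top part is a monomial. Otherwise, let $v$ end in a block $a^{i_v}$ preceded by exactly $j_v\ge0$ consecutive copies of $b$. Only $1$ and $x^{i_v}y^{j_v}$ can then have the highest grade. Both do exactly when $(i_v,j_v)$ is proportional to $(i,j)$. We call such a $v$ *parallel*. Its top part at $x=y=z$ is

$$K_v\,(1+\gamma_v\vartheta_vz^{d_v}),\qquad d_v=i_v+j_v,\qquad\gamma_v=\binom{|v|}{d_v}\binom{d_v}{i_v}.$$

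Thus the top part for $E$ becomes

$$\alpha z^e\prod_{v\in E\text{ parallel}}(1+\gamma_v\vartheta_vz^{d_v}),\qquad|\alpha|\ge(2/3)^k,$$

and similarly for $F$. If the highest grades or the exponents $e$ differ between $E$ and $F$, some coefficient of the difference has modulus at least $(2/3)^k$, and (3) gives the claimed bound.

Otherwise, cancel $z^e$, put $z=1/\zeta$, and multiply by $\zeta^D$. We obtain $\alpha P$ and $\beta Q$, with $P,Q$ monic of degree $D$, and the coefficients of $\alpha P-\beta Q$ are bounded by (3). Apart from zeros, the roots are the solutions of $\zeta^{d_v}=-\gamma_v\vartheta_v$ for the parallel terms $v$. These have modulus between $1/2$ and $2N$.

*An isolated root.* Let $\zeta_u$ be the root belonging to $u$ whose argument is nearest $\pi/d$. We claim that it is at noticeable distance from each root $\zeta_v$ belonging to another unbalanced parallel word $v$. By the choice of $u$, we have $d_v\le d$.

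Suppose $d_v<d$. Every odd multiple of $\pi/d_v$ is at angular distance at least $\pi/(Nd_v)$ from $\pi/d$. The factors $\vartheta$ move the two arguments by only $O(1/(N^2d_v))$, which proves the claim in this case.

Suppose $d_v=d$. Then the tails agree, and

$$(\zeta_v/\zeta_u)^d=\frac{\gamma_v\vartheta_v}{\gamma_u\vartheta_u}.$$

The right side differs noticeably from $1$. If $|v|=|u|$, this follows from the choice of $g$. If not, $\gamma_u$ and $\gamma_v$ differ by a factor of at least $1+1/N$, while $\vartheta_u,\vartheta_v=1+O(N^{-2})$. Since $d\le N$, the ratio $\zeta_v/\zeta_u$ also differs noticeably from $1$.

Take a noticeable $\sigma<1/2$ smaller than all these distances, and suppose lemma 7 applied. The cluster of $\zeta_u$ would contain no zero root and no root of another unbalanced word. Balanced words contribute to it equally on both sides, and each copy of $u$ contributes the same positive number of roots. So $u$ would be balanced, a contradiction. Hence

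$$4N^D\,\mathrm{TV}(R_E,R_F)\ge(2/3)^k\Bigl(\frac{\sigma}{16DN}\Bigr)^D,$$

which is the required bound.

The minimum distance estimator now finds the nonunary terms. The number of remaining copies of each action can be read from any trace. □

Theorem 14 places no condition on what precedes the tails. By reversal, it also holds with the first two blocks in place of the last two.

## 5 Lower bounds

Two disjoint multisets $I,J$ of $\kappa$ integers form a *Prouhet–Tarry–Escott solution of degree $d$* if their power sums of degrees $1,\dots,d$ agree [4]. Such solutions give expressions that are hard to distinguish. Put

$$u_i=a^{m+i}\,b\,a^{3m}\,ba,\qquad v_i=a^{4m+1-i}\,ba,$$

and let $E_I$ be the interleaving of all the pairs $u_i\parallel v_i$ for $i\in I$. All tails have length $2$. The trace sets of $E_I$ and $E_J$ differ, since the earliest possible position of $b$ differs.

**Theorem 15** *Let $I,J$ be a solution of degree $d$ and size $\kappa$, with entries in $[0,h]$, and let $m\ge C\kappa^2h^3$. Both for runs under the uniform scheduler and for random traces, the distance between $E_I$ and $E_J$ is at most*

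$$C\Bigl(\frac{C\kappa h^{3/2}}{\sqrt m}\Bigr)^{d+1}+C\kappa e^{-m/C}.$$

**Proof:** Let $\nu_j$ be the distribution of the time of the $j$th head in fair coin tosses. It is unimodal with largest mass $O(j^{-1/2})$, and $\nu_{j+1}$ is its shift by an independent variable of mean $2$. Hence $\|\nu_{j+1}-\nu_j\|_1=O(j^{-1/2})$.

Put $\mu_i=\nu_{m+1+i}$, and let $\nabla$ be the forward difference in $i$. Then $\nabla^l\mu_0=\nu_{m+1}*(\nu_1-\nu_0)^{*l}$. Distributing $\nu_{m+1}$ evenly over the $l$ factors gives

$$\|\nabla^l\mu_0\|_1\le\theta^l\quad(0\le l\le h),\qquad\theta=O\bigl(\sqrt{h/m}\bigr).\tag{4}$$

Let $\mu_I$ be the average of $\mu_{i_1}\otimes\dots\otimes\mu_{i_\kappa}$ over all orderings of $I$. Expand each factor as $\mu_i=\sum_l\binom il\nabla^l\mu_0$. The coefficient of $\bigotimes_j\nabla^{l_j}\mu_0$ is a symmetric polynomial of degree $s=\sum l_j$ in the elements of $I$. For $s\le d$ it takes the same value on $J$. The coefficients with a given $s$ are nonnegative and sum to $\binom{\sum i_j}{s}\le(\kappa h)^s$. Since $\kappa h\theta\le1/2$,

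$$\|\mu_I-\mu_J\|_1\le4(\kappa h\theta)^{d+1}.\tag{5}$$

This deduction used only (4).

*Runs.* Run the pair $u_i\parallel v_i$ with a fair coin. The slot $X$ in which $u_i$ performs its first $b$ has distribution $\mu_i$, and $\Pr(X>4m)\le e^{-m/C}$. If $X\le4m$, the run begins with $a^{X-1}b$, and the remaining terms are $a^{3m}ba$ and $a^{5m+2-X}ba$. So in this case the run can be generated from $X$ without knowing $i$.

A run of $E_I$ is obtained from $\kappa$ independent runs of pairs by choosing a pair uniformly in each slot. This operation is symmetric in the pairs, so (5) gives the bound.

*Traces.* Put $M=4m+3$, so that $|u_i|=M+i$ and $|v_i|=M-i$. A uniform merge of the pair is a sequence of $2M$ fair tosses conditioned to have $M+i$ heads. Let $q_i$ be the probability of this condition. Given $X=x\le4m$, the condition has a probability $c(x)=O(m^{-1/2})=O(q_0)$. Neither $c(x)$ nor the resulting conditional distribution of the trace depends on $i$.

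Put $\mu'_i(x)=\mu_i(x)c(x)/q_0$ for $x\le4m$, and $\mu'_i(x)=0$ otherwise. Then $\|\mu'_0\|_1\le1$, and (4) holds for $\mu'$ with a larger constant in $\theta$. So (5) holds as well. Moreover,

$$\|\mu'_i\|_1\ge(q_i-e^{-m/C})/q_0\ge1-O(h^2/m).$$

Thus $\mu'_I$ and $\mu'_J$ have mass at least $1/2$, and normalizing them multiplies their distance by at most $4$.

The normalized $\mu'_i$ is the distribution of $X$ in a uniform merge, given $X\le4m$. The excluded event has probability $O(\sqrt m\,e^{-m/C})$. Finally, a random trace of $E_I$ is a uniform merge of the $\kappa$ traces of pairs, all of length $2M$. This operation is again symmetric, and the bound follows. □

**Corollary 16** *Let $n$ be large and $18\le k\le n^{1/20}$. Identifying at most $k$ binary terms of length at most $n$ with probability $2/3$ requires $n^{\Omega(\sqrt k)}$ examples. This holds for runs under the uniform scheduler, and for random traces with $L=2$.*

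**Proof:** Put $d=\lfloor\sqrt{k/2}\rfloor-2$, $\kappa=(d+2)^2$ and $h=\kappa^2$. There are at least $h^\kappa/\kappa!\ge\kappa^\kappa$ multisets of $\kappa$ integers in $[0,h]$. Their first $d$ power sums take at most

$$\prod_{j=1}^d(\kappa h^j+1)\le\kappa^{d^2+3d}<\kappa^\kappa$$

values. So two of them have the same power sums, and removing common elements gives a solution of degree $d$.

Apply theorem 15 with $m=\lfloor n/5\rfloor$. Since $\kappa h^{3/2}\le n^{1/5}$, the distance is at most $n^{-(d+1)/4}$. Distinguishing the two expressions with probability $2/3$ therefore takes at least $\frac13n^{(d+1)/4}$ examples. □

## 6 Conclusion

For random runs, the number of terms is the main obstacle to identification. Long and repetitive terms, an unknown scheduler and unknown synchronization together cost only a polylogarithmic factor in the exponent. In the range of corollary 16, quasipolynomially many runs suffice exactly when $k$ is polylogarithmic in $n$.

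Three questions remain open.

1. We have not removed $L$ from theorem 14. For random traces of terms with long blocks at both ends, we have no quasipolynomial bound.
2. There is a gap between $\sqrt k$ and $k$ in the exponent. By theorem 15, replacing $k$ by $k^{1-\epsilon}$ in theorem 11 would rule out Prouhet–Tarry–Escott solutions of large degree $d$ with size $O(d)$ and entries polynomial in $d$. We know of no proof that such solutions do not exist.
3. Our learner searches exponentially many hypotheses. For a single word under deletions, recent preprints give a quasipolynomial-time algorithm [11] and a superpolynomial sample lower bound [10]. We do not prove an analogue of either for a fixed number of interleaved words.

The language and the inference problem are due to Ross [13]. Step 1 of figure 1 adapts his test for synchronizing actions. The closest result for repeated actions is the uniqueness theorem of Berstel and Boasson [3], which uses the whole trace set and yields a sample bound of $\exp(O(kn\log k))$. Deciding whether a word is a trace of a given expression is NP-complete when $k$ is unbounded [15]. Interleaved Markov sources are studied in [2, 14], chiefly over disjoint alphabets, and compositional automata learning from queries is studied in [9].

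Several tools are borrowed. The quasipolynomial separation of two single words is that of Burudgunte, Valiant and Wang [6]. The generating function at the start of lemma 5 is standard in trace reconstruction; see [7]. Both product formulas are instances of the classical relation between shuffles, Lie elements and iterated integrals [12]. Hiding the position of one marked action by matching moments was used by Ban et al. [1] for mixtures of words under deletions, where each example comes from just one word. The counting argument in corollary 16 is classical [4]. The new step is the reduction from many interleaved terms to one, by exposing a root for each term and recovering the term from the dilations of that root.
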